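# A global maximum principle for mean-field forward-backward systems with random jumps and impulse controls of arbitrary size and timing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study progressive optimal control of a decoupled mean-field forward-backward system driven by a Brownian motion and a Poisson random measure of finite intensity. Chen, Du, Huang and Wu obtained a maximum principle for this problem with convex control domains and prescribed impulse times. We remove both restrictions. The domains are arbitrary Borel sets, and the number, times and sizes of the impulses may all be chosen, subject to any pathwise constraint. The effect of an impulse does not depend on the state, and the coefficients are continuously differentiable in the state and its law, with standard growth. Second derivatives are needed only for a condition of Peng's type.

The impulse condition takes two forms. Away from the Poisson times it contains a new term $\kappa|\Delta|^2$, where $\Delta$ is the displacement of the backward state and $\kappa$ is the quadratic growth rate of the cost in $z$. At the Poisson times this term is replaced by a Weierstrass excess in the jump integrand. The constant $\kappa$ is sharp. The principle is equivalent to a first-order stationarity property. For law-independent dynamics, it is sufficient when the costs are separable and convex in the law and sufficiently convex in $y_0$.

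**Keywords.** Mean-field control, progressive structure, random jumps, impulse control, nonconvex domain, maximum principle.

## 1. Introduction

In mean-field type control, the dynamics and the cost depend on the law of the controlled state. Such problems describe a planner who steers a large cooperative population. They also arise from criteria that are nonlinear in expectations, such as the variance. Adding a backward equation allows recursive costs.

The stochastic maximum principle (SMP) for nonconvex domains is due to Peng [2], and Hu [3] proved it for recursive costs. Systems with controlled jumps were studied by Tang and Li [4]. Song, Tang and Wu [5] introduced progressive controls and a spike variation that leaves the control unchanged at the jump times. For forward-backward and mean-field versions see [6, 7, 8]. Song and Wu [9] found a separate condition at the jump times for convex domains. Hao and Meng [10] treated mean-field forward-backward systems with uncontrolled jump coefficients. Recently Ma, Meng and Tang [11] proved a global SMP for predictable control of forward jump diffusions. It contains a nonlocal term built from the conditional cost field of Peng [12].

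Less is known for impulse controls. Wu and Zhang [13] perturbed the impulse sizes within a convex set, at prescribed stopping times. Chen, Du, Huang and Wu [1] extended this approach to mean-field forward-backward systems with jumps. Their main theorem consists of three variational inequalities, for continuous, jump and impulse times, and it requires convex domains and prescribed impulse times. Conditions on the times are classical for deterministic systems [14]. Cao and Yong [15] obtained stochastic ones from small perturbations of the times, for a forward diffusion without jumps or mean-field terms and with sizes in a convex cone.

This paper treats the system of [1] with arbitrary domains and free impulse times. We make a large change of the control on an event of small probability. Höfer and Soner [16] used this idea for forward mean-field problems, with a coin adjoined to the probability space. A backward equation reacts to the way such an event is revealed, through its martingale integrands. We therefore build the event from the driving noise and compute what revealing it costs. The cost depends on whether the change is made at a Poisson time. We also use rapidly oscillating perturbation sets, a classical device [17]. Our nonlocal term $V$ is a forward-backward analogue of the one in [11].

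The contributions are as follows.

- (i) We prove a global SMP with impulse, timing, jump and continuous parts (Theorem 1). The coefficients may depend on the jump integrand $k$ and on the joint law of $(x,y,z)$. They need only be measurable in the controls. For convex pathwise constraints, the inequalities of [1] follow (Corollary 2).
- (ii) We identify the cost of revealing a rare event at a stopping time, and show that its constant $\kappa$ cannot be lowered (Example 2). To our knowledge, neither this term nor a global impulse condition for such systems has appeared before.
- (iii) We prove that the SMP is equivalent to stationarity. For law-independent dynamics, with suitable convexity in the law and in $y_0$ only, it is equivalent to optimality (Theorem 2).

As in [1], the jump intensity is finite, the forward equation does not involve the backward variables, and the effect of an impulse does not depend on the state. The models of [7, 11, 15] are not special cases of ours.

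Sections 2 and 3 contain preliminaries and the problem. Section 4 constructs the variations, Section 5 proves the SMP and its converse, and Section 6 gives two examples.

## 2. Preliminaries

Fix $T>0$. Let $B$ be a $d$-dimensional Brownian motion, $d\ge1$. Let $N$ be an independent Poisson random measure on $(0,\infty)\times\mathcal E$ with intensity $dt\,\lambda(de)$, where $\mathcal E$ is standard Borel and $0<\lambda(\mathcal E)<\infty$. Write $\tilde N$ for the compensated measure and $(\mathcal F_t)$ for the augmented natural filtration. The set of Poisson times is $\mathsf J=\{T_1<T_2<\cdots\}$, and $e_t$ is the mark at $t\in\mathsf J$.

On $\Omega\times(0,T]\times\mathcal E$ define
$$\nu=\mathbb P\otimes dt\otimes\lambda,\qquad \mu(A)=E\int_0^T\!\!\int_{\mathcal E}1_A\,N(dt,de).$$
A function of $(\omega,t,e)$ is *predictable* (*progressive*) if it is measurable for the product of the predictable (progressive) $\sigma$-field with $\mathcal B(\mathcal E)$. The measures $\mu$ and $\nu$ are mutually singular, but they agree on predictable sets.

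We use two classical facts.

1. Every square-integrable martingale is a constant plus integrals of predictable processes against $B$ and $\tilde N$ [4]. In particular it jumps only on $\mathsf J$.
2. A bounded stopping time $\rho>0$ with $\mathbb P(\rho\in\mathsf J)=0$ is announced by stopping times $s_j<\rho$, $s_j\uparrow\rho$. This is Meyer's theorem for Feller processes [18, Chapter 25]. By fact 1, $E[X|\mathcal F_{s_j}]\to E[X|\mathcal F_\rho]$ in $L^r$ for $X\in L^r$, $1\le r<\infty$.

**Lemma 1.** *Let $F$ be progressive, with values in a standard Borel space. There are predictable $F^\nu,F^\mu$, unique $\nu$-a.e., with $F=F^\nu$ $\nu$-a.e. and $F=F^\mu$ $\mu$-a.e. Every pair of predictable processes arises in this way. If a real $F$ depends measurably on a parameter, the versions can be chosen jointly measurable, with exceptional sets independent of the parameter.*

The proof is in Appendix A. Thus the projection $\check{\mathbb E}[F]$ used in [1, 5] equals $F^\mu$, and their compensated integral of a progressive $F$ is the ordinary integral of $F^\mu$. We take this as the definition. The lemma also lets us replace the progressive coefficients of [1] by predictable ones.

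Let $\mathbf d$ be the $1$-Wasserstein distance on probability measures with finite first moment $|m|=\int|\xi|\,m(d\xi)$. We say that $F(\Lambda,m)$ is *of class $\mathcal C^1$* if the following hold.

- The derivative $F_\Lambda$ exists and is jointly continuous.
- There are $C^1$ Lipschitz functions $\xi\mapsto F_m(\Lambda,m;\xi)$, vanishing at $0$, with
$$F(\Lambda,m')-F(\Lambda,m)=\int_0^1\big\langle F_m(\Lambda,(1-r)m+rm'),\,m'-m\big\rangle\,dr.$$
- The map $(\Lambda,m)\mapsto F_m$ is continuous for the norm $|F_m|=\sup_\xi|\nabla_\xi F_m|$.

Note that $|\langle F_m,m'-m\rangle|\le|F_m|\,\mathbf d(m,m')$. Every $C^1$ function of $\Lambda$ and the mean of $m$, as in [1], is of class $\mathcal C^1$.

## 3. Statement of the problem

Let $U$ and $K$ be nonempty standard Borel spaces. Let $u\mapsto|u|$ be a nonnegative Borel function on $U$, for instance a norm. A *regular control* is a progressive $U$-valued process with $\int|u|^2\,d(\nu+\mu)<\infty$.

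Let $\partial\notin K$ mean "no impulse". An *impulse control* is an optional process $\eta$ on $(0,T]$ with values in $K\cup\{\partial\}$, whose paths differ from $\partial$ only finitely often. The effects $G(t,\xi)$, $H(t,\xi)$ and the cost $\psi(t,\xi)$ of an impulse are jointly measurable, optional in $(\omega,t)$, and zero at $\xi=\partial$. We require
$$E\Big(\sum_t|G(t,\eta_t)|+|H(t,\eta_t)|\Big)^2+E\sum_t|\psi(t,\eta_t)|<\infty,\qquad \eta(\omega)\in\mathcal K(\omega)\ \text{ a.s.},$$
where $\mathcal K(\omega)$ is any given set of paths. This covers prescribed times, free times, a bounded number of impulses, waiting periods and pathwise budgets. Such a pair $\alpha=(u,\eta)$ is called *admissible*.

Put $G^\eta_t=\sum_{s\le t}G(s,\eta_s)$, and define $H^\eta$ likewise. The state $(x,y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ solves
$$
\begin{aligned}
dx_t&=\int_{\mathcal E}b\,\lambda(de)\,dt+\int_{\mathcal E}\sigma\,\lambda(de)\,dB_t+\int_{\mathcal E}\gamma\,N(dt,de)+\int_{\mathcal E}c\,\tilde N(dt,de)+dG^\eta_t,\\
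dy_t&=-\int_{\mathcal E}g\,\lambda(de)\,dt+z_t\,dB_t+\int_{\mathcal E}k_t(e)\,\tilde N(dt,de)+dH^\eta_t,\qquad y_T=h(x_T,m_T),
\end{aligned}\tag{1}
$$
with $x_0$ given. Here $\Lambda_t=(x_{t-},y_{t-},z_t,k_t(e))$. For $t<T$, $m_t$ is the law of $(x_{t-},y_{t-},z_t)$, and $m_T$ is the law of $x_T$. Coefficients are evaluated at $(\omega,t,e,\Lambda_t,m_t,u_{(t,e)})$. The functions $b,\sigma,\gamma,c$ depend on $(\Lambda,m)$ only through $x$ and its marginal law. The cost is
$$J(\alpha)=\int l\,d\nu+\int f\,d\mu+E\varphi(x_T,m_T)+\phi(y_0)+E\sum_t\psi(t,\eta_t).$$
All coefficients are jointly measurable. They are predictable in $(\omega,t,e)$, or $\mathcal F_T$-measurable in the case of $h$ and $\varphi$.

**Assumption (H1).** The functions $b,\sigma,\gamma,c,g,h$ are of class $\mathcal C^1$ in the state and the law, with uniformly bounded derivatives. At $(\Lambda,m)=(0,\delta_0)$ the first five are bounded by $\chi+C|u|$, where $1\le\chi\in L^2(\nu)$ is predictable. Also $h(0,\delta_0)\in L^2$.

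**Assumption (H2).** The functions $l,f,\varphi$ are of class $\mathcal C^1$, and $\phi\in C^1$. With $\Xi=\chi+|\Lambda|+|m|+|u|$, the functions $l,f$ are bounded in absolute value by $C\Xi^2$, and their derivatives by $C\Xi$. The same holds for $\varphi$ with $\Xi=1+|x|+|m|$.

The next assumption is used only for inequality (15).

**Assumption (H3).** Each $F$ among $b,\sigma,\gamma,c,g,h,l,f,\varphi$ is $C^2$ in the state, and $F_m$ is $C^2$ in $\xi$. These second derivatives are uniformly bounded.

**Problem (OCP).** Minimize $J$ over all admissible controls.

Assumptions (H1) and (H2) are in force throughout. Let $\kappa$ be the infimum of all $\kappa'\ge0$ for which there is a constant $C$ with
$$\lambda(\mathcal E)\,[l(\Lambda,m,u)+f(\Lambda,m,u')]\le\kappa'|z|^2+C(\chi+|x|+|y|+|k|+|m|+|u|+|u'|)^2\tag{2}$$
for all values of the arguments. It is finite by (H2). It is zero if the costs are uniformly subquadratic in $z$.

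By Lemma 1 a regular control amounts to a predictable pair $a=(u^\nu,u^\mu)$. Put $|a|=|u^\nu|+|u^\mu|$ and
$$\mathsf b=b(u^\nu)+\gamma(u^\mu),\qquad \mathsf c=(\gamma+c)(u^\mu),\qquad \mathsf l=l(u^\nu)+f(u^\mu).$$
Then $x$ has drift $\int\mathsf b\,\lambda(de)$ and $\tilde N$-integrand $\mathsf c$. The functions $\sigma,g$ are evaluated at $u^\nu$, and the running cost is $\int\mathsf l\,d\nu$.

For a quadruple of processes $S=(S^x,S^y,S^z,S^k)$ set
$$\|S\|_r^r=E\Big[\sup_t|(S^x_t,S^y_t)|^r+\Big(\int_0^T\!\!\int_{\mathcal E}|(S^z,S^k)|^2\lambda(de)\,dt\Big)^{r/2}\Big],$$
$$[S]=\Big(\int_0^T\big(E|(S^x_t,S^y_t,S^z_t)|\big)^2dt\Big)^{1/2}+E|S^x_T|.$$
Clearly $[S]\le C\|S\|_2$. Inside coefficients, the first two components are always taken as left limits.

A quadruple *solves (1) with error* $\mathbf r=(r^1,r^2,r^3)$ if it solves (1) after $dr^1$, $dr^2$ and $r^3$ are added to the two equations and to the terminal value. Here $r^1,r^2$ are càdlàg, adapted and start at zero. Let $\|\mathbf r\|_r$ be the $L^r$ norm of $r^*=\sup|r^1|+\sup|r^2|+|r^3|$. A *frozen system* is (1) with the laws replaced by those of one fixed admissible state.

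**Lemma 2.** *For every admissible control, (1) has a unique solution with $\|\Lambda\|_2<\infty$. If $\|\Lambda'\|_2<\infty$ and $\Lambda'$ solves the same system with error $\mathbf r$, then $\|\Lambda'-\Lambda\|_2\le C\|\mathbf r\|_2$, with $C$ independent of the control. For a frozen system this also holds on stochastic intervals $[\rho,T]$, with a given square-integrable value of $x_\rho$, and the estimate also holds with exponent $4$.*

*Proof.* Subtracting $G^\eta$ and $H^\eta$ gives a Lipschitz SDE followed by a Lipschitz BSDE. The distance $\mathbf d$ between the laws of $X$ and $X'$ is at most $E|X-X'|$, so the usual contraction argument applies [19]. Subtracting $r^1$ and $r^2$ as well changes each coefficient and the terminal value by at most $C(r^*+Er^*)$. The standard a priori estimates bound the distance between two solutions by the $L^r$ norm of such a change. See [19] for $r=2$, and [20] for BSDEs without mean-field terms and $r\ge2$. On $[\rho,T]$, multiply the coefficients by $1_{\{t>\rho\}}$. ∎

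## 4. Variation

Fix an admissible $\hat\alpha=(\hat u,\hat\eta)$. Hats denote its state, its laws, and the values of functions along it. From now on the frozen system uses $\hat m$. For admissible $\alpha$ put
$$\varrho(\alpha)=\Big(\int_0^T\mathbf d(m_t,\hat m_t)^2dt\Big)^{1/2}+\mathbf d(m_T,\hat m_T)+|y_0-\hat y_0|.$$

A *test family* assigns to each $\pi\in(0,1)$ a sequence of admissible controls $\alpha_j$ and quadruples $S^j$, with $S^{j,x}_0=0$ and $S^{j,y}_0=0$. All $|a_j|$ must be dominated by one function in $L^2(\nu)$. Moreover $\hat\Lambda+S^j$ must solve the frozen system under $\alpha_j$ with an error $\mathbf r^j$ such that
$$\limsup_j\Big(\|\mathbf r^j\|_2+[S^j]+\|S^j\|_2^2+\nu(a_j\ne\hat a)\Big)\le C\pi.\tag{3}$$
Neither the dominating function nor $C$ may depend on $\pi$.

**Lemma 3.** *For a test family, the solutions $\Lambda^j$ of (1) under $\alpha_j$ satisfy*
$$\limsup_j\big(\|\Lambda^j-\hat\Lambda-S^j\|_2+\varrho(\alpha_j)\big)\le C\pi.$$

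*Proof.* Replace $\hat m$ by the laws of $\hat\Lambda+S^j$. This changes the coefficients by at most $CE|(S^{j,x}_t,S^{j,y}_t,S^{j,z}_t)|$ for a.e. $t$, and the terminal value by at most $CE|S_T^{j,x}|$. By Doob's inequality, $\hat\Lambda+S^j$ therefore solves (1) with an error of norm at most $\|\mathbf r^j\|_2+C[S^j]$. Apply Lemma 2, and use $\varrho(\alpha_j)\le[S^j]+C\|\Lambda^j-\hat\Lambda-S^j\|_2$. ∎

A *deviation* $(\rho,\alpha)$ consists of a stopping time $\rho$ with values in $(0,T]\cup\{\infty\}$ and an admissible $\alpha$ that equals $\hat\alpha$ strictly before $\rho$. Quantities indexed by $\rho$ are set to zero on $\{\rho=\infty\}$. Put
$$\delta G_\rho=G(\rho,\eta_\rho)-G(\rho,\hat\eta_\rho),\qquad \delta\mathsf c_\rho=1_{\{\rho\in\mathsf J\}}\big(\mathsf c(\hat\Lambda,\hat m,a)-\hat{\mathsf c}\big)(\rho,e_\rho),$$
and define $\delta H_\rho$ like $\delta G_\rho$.

Let $\hat\Lambda+D$ solve the frozen system under $\alpha$ on $[\rho,T]$, with forward value $\hat x_\rho+\delta G_\rho+\delta\mathsf c_\rho$ at $\rho$. Set $D=0$ before $\rho$, and
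$$\Delta=D^y_\rho-\delta H_\rho .$$
We call $D$ the *branch* of the deviation. The variable $\Delta$ is the displacement of $y$ that the backward equation must produce by time $\rho$.

For $A\in\mathcal F_\rho$ let $\alpha^A$ equal $\alpha$ on $A$ and $\hat\alpha$ off $A$. It is admissible because the constraints are pathwise. By uniqueness, $(\rho,\alpha^A)$ has branch $1_AD$. We now choose $A$ in two different ways.

**Lemma 4.** *Let $(\rho,\alpha)$ be a deviation with $\mathbb P(\rho\in\mathsf J)=0$, and let $s_j$ announce $\bar\rho=\rho\wedge T$. There is a test family*
$$\alpha_j=\alpha^{A_j},\qquad S^j=1_{A_j}D+(0,Y^j,Z^j,0),$$
*in which $Y^j,Z^j$ vanish outside $(s_j,\bar\rho]$ and*
$$E[1_{A_j}X]\to\pi EX\ \ (X\in L^1),\qquad E\!\int_0^T\!|Y^j|^2dt\to0,\qquad E\!\int_0^T\!|Z^j|^2dt\le\pi E|\Delta|^2.\tag{4}$$

*Proof.* Let $\rho_j$ be the first time after $s_j$ at which $|B^1-B^1_{s_j}|=\epsilon_j$. Take $\epsilon_j>0$ so small that $\mathbb P(\rho_j\ge\bar\rho)<1/j$. The variable $\rho_j-s_j$ is independent of $s_j$ and has no atoms, so $\rho_j$ has a continuous distribution function. We can therefore choose $0<\ell_j\le1/j$ with
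$$\mathbb P(\rho_j+\ell_j\ge\bar\rho)<1/j,\qquad \sup_t\mathbb P(\rho_j<t\le\rho_j+\ell_j)\le1/j.\tag{5}$$

Let $\Omega_j$ be an event of probability $\pi$ determined by $B^1_{\rho_j+\ell_j}-B^1_{\rho_j}$. It is independent of $\mathcal F_{\rho_j}$. Write
$$M^j_t=\mathbb P(\Omega_j|\mathcal F_t)-\pi=\int_0^t\zeta^j\,dB.$$
Then $|M^j|\le1$, the process $\zeta^j$ vanishes outside $(\rho_j,\rho_j+\ell_j]$, and $E[\int|\zeta^j|^2dt\,|\mathcal F_{\rho_j}]=\pi(1-\pi)$. Define
$$A_j=\Omega_j\cap\{\rho_j+\ell_j<\bar\rho\},\qquad \Delta_j=E[\Delta|\mathcal F_{s_j}],$$
$$Y^j_t=\Delta_jM^j_t1_{\{t<\bar\rho\}},\qquad Z^j_t=\Delta_j\zeta^j_t1_{\{t\le\bar\rho\}}.$$

Both $A_j$ and $\Delta$ are $\mathcal F_{\bar\rho}$-measurable. By fact 2, $\Delta_j\to\Delta$ in $L^2$, and
$$E[1_{A_j}X]=E\big[1_{\Omega_j}E[X|\mathcal F_{s_j}]\big]+o(1)=\pi EX+o(1).$$
Also $E\int|Y^j|^2dt\le E[|\Delta_j|^2(\bar\rho-s_j)]\to0$. The last claim in (4) follows by conditioning on $\mathcal F_{\rho_j}$.

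It remains to check (3). By (4) and dominated convergence,
$$[1_{A_j}D]\to\pi[D],\qquad \|1_{A_j}D\|_2^2\to\pi\|D\|_2^2.$$
Doob's inequality gives $E\sup|Y^j|^2\le4\pi E|\Delta|^2$. By (5), $(E|Z^j_t|)^2\le j^{-1}E|Z^j_t|^2$, so $[(0,Y^j,Z^j,0)]\to0$. Neither $\mu$ nor $\nu$ charges the graph of $\rho$. Hence $a_j=\hat a$ on $\{t\le\rho\}$, and $\nu(a_j\neq\hat a)\le C\,\mathbb P(A_j)$.

Finally, the errors are $r^1=0$, $r^3=0$ and
$$r^2_t=\big(1_{A_j}\Delta-\Delta_jM^j_{\bar\rho}\big)1_{\{t\ge\bar\rho\}}+\int_0^{t\wedge\bar\rho}\!\!\int_{\mathcal E}\big[g(\hat\Lambda+S^j,\hat m,\hat u^\nu)-\hat g\big]\lambda(de)\,ds.$$
Outside an event of probability at most $1/j$ we have $M^j_{\bar\rho}=1_{A_j}-\pi$. So the first bracket tends to $\pi\Delta$ in $L^2$. The integral is bounded by $C|\Delta_j|(\bar\rho-s_j)+C(\ell_j\int|Z^j|^2dt)^{1/2}$, which tends to $0$ in $L^2$. ∎

Suppose next that $\rho\in\mathsf J$ on $\{\rho<\infty\}$. Apply Lemma 1 to $1_{\{t=\rho\}}$ and to $\Delta1_{\{t=\rho\}}$. We obtain a predictable set $R\subset\{t\le\rho\}$ that equals $\{t=\rho\}$ $\mu$-a.e., and a predictable $\check\Delta$, vanishing off $R$, with $\check\Delta(\rho,e_\rho)=\Delta$. For predictable $F$ that is nonnegative or integrable,
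$$\int_RF\,d\nu=E[F(\rho,e_\rho);\rho<\infty].\tag{6}$$

**Lemma 5.** *In this case let $I_j=\{t\in(0,T]:jt-\lfloor jt\rfloor<\pi\}$ and $A_j=\{\rho\in I_j\}$. Then*
$$\alpha_j=\alpha^{A_j},\qquad S^j=1_{A_j}D+(0,0,0,1_{I_j}\check\Delta)$$
*is a test family, and $E[1_{A_j}X]\to\pi E[X;\rho<\infty]$ for $X\in L^1$.*

*Proof.* We have $1_{I_j}\to\pi$ weakly-$*$ in $L^\infty(0,T)$. The signed measure $E[X;\rho\in\cdot\,]$ is absolutely continuous on $(0,T]$, because each $T_n$ has a density. This gives the stated limit. Together with (6), it gives the bounds on $[S^j]$ and $\|S^j\|_2^2$ in (3).

Let $R_j=R\cap\{t\in I_j\}$. By the uniqueness in Lemma 1, $a_j=a$ on $R_j$ and on $A_j\cap\{t>\rho\}$, while $a_j=\hat a$ elsewhere. On $R$ we have $u^\nu=\hat u^\nu$. Since $\nu(R_j)=\mathbb P(A_j)$, it follows that $\nu(a_j\ne\hat a)\le C\,\mathbb P(A_j)$.

The process $\hat\Lambda+S^j$ has the jumps at $\rho$ that the frozen system requires, and it solves that system after $\rho$. Only drifts before $\rho$ are missing. Thus $r^3=0$ and
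$$r^1_t=\int_0^t\!\!\int_{\mathcal E}1_{R_j}\big[c(\hat\Lambda,\hat m,u^\mu)-\hat c\big]\lambda(de)\,ds,$$
$$r^2_t=\int_0^t\!\!\int_{\mathcal E}1_{R_j}\big[\check\Delta+g(\hat\Lambda+(0,0,0,\check\Delta),\hat m,\hat u^\nu)-\hat g\big]\lambda(de)\,ds.$$
Each has the form $\int_0^t1_{I_j}F_s\,ds$ with a fixed $F\in L^2(\mathbb P\otimes dt)$. For a.e. $\omega$ this converges to $\pi\int_0^tF_s\,ds$, uniformly in $t$ by equicontinuity. Dominated convergence gives $\limsup_j\|\mathbf r^j\|_2\le C\pi$. ∎

## 5. Adjoint equations and the maximum principle

Given processes $(q,p,\theta,\vartheta)$, define the continuous, jump and impulse Hamiltonians
$$\mathcal H=p_{t-}\!\cdot b+\theta\cdot\sigma-q_{t-}\!\cdot g+l,\qquad \widetilde{\mathcal H}=(p_{t-}+\vartheta)\cdot\gamma+\vartheta\cdot c+f,$$
$$\mathcal I_t(\xi)=p_t\cdot G(t,\xi)+q_t\cdot H(t,\xi)+\psi(t,\xi).$$
Put $\mathbb H(\Lambda,m,a)=\mathcal H(\Lambda,m,u^\nu)+\widetilde{\mathcal H}(\Lambda,m,u^\mu)$ and $\Psi=\varphi-q_T\cdot h$. The mean-field terms are collected in the deterministic functions
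$$\bar{\mathbb H}_t(\xi)=\frac1{\lambda(\mathcal E)}E\int_{\mathcal E}\mathbb H_m(\hat\Lambda,\hat m,\hat a;\xi)\,\lambda(de),\qquad \bar\Psi(\xi)=E\,\Psi_m(\hat x_T,\hat m_T;\xi).$$
Set
$$\mathbb H^*(\Lambda,a)=\mathbb H(\Lambda,\hat m,a)+\bar{\mathbb H}_t(x,y,z),\qquad \Psi^*(x)=\Psi(x,\hat m_T)+\bar\Psi(x).$$
The adjoint equations are
$$
\begin{aligned}
dq_t&=-\int_{\mathcal E}\hat{\mathbb H}^*_y\,\lambda(de)\,dt-\int_{\mathcal E}\hat{\mathbb H}^*_z\,\lambda(de)\,dB_t-\int_{\mathcal E}\hat{\mathbb H}^*_k\,\tilde N(dt,de),&q_0&=-\phi_y(\hat y_0),\\
dp_t&=-\int_{\mathcal E}\hat{\mathbb H}^*_x\,\lambda(de)\,dt+\theta_t\,dB_t+\int_{\mathcal E}\vartheta_t(e)\,\tilde N(dt,de),&p_T&=\Psi^*_x(\hat x_T).
\end{aligned}\tag{7}
$$
The first equation involves only $q$. Both are linear mean-field equations with bounded coefficients and square-integrable free terms. The contraction argument therefore gives a unique square-integrable solution. In the model of [1], (7) is the adjoint system of that paper.

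By (H1) and (H2) there is a predictable $\varpi\in L^2(\nu)$ with
$$|\mathbb H_m|+|\mathbb H^*_\Lambda|\le\varpi+C(|\Lambda|+|m|+|a|).\tag{8}$$
Define the Weierstrass excess functions
$$w(S,a)=\mathbb H^*(\hat\Lambda+S,a)-\hat{\mathbb H}^*-\hat{\mathbb H}^*_\Lambda\cdot S,\qquad w_T(\xi)=\Psi^*(\hat x_T+\xi)-\Psi^*(\hat x_T)-p_T\cdot\xi,$$
and
$$W(S,\alpha)=\int w(S,a)\,d\nu+Ew_T(S^x_T)+E\sum_t\big[\mathcal I_t(\eta_t)-\mathcal I_t(\hat\eta_t)\big].$$
We write $\alpha_n\to\hat\alpha$ if $\int(1+|a_n|^2)1_{\{a_n\ne\hat a\}}d\nu\to0$ and the states satisfy $\|\Lambda^n-\hat\Lambda\|_2\to0$.

**Lemma 6.** *For every admissible $\alpha$,*
$$J(\alpha)-J(\hat\alpha)=W(\Lambda-\hat\Lambda,\alpha)+\mathcal R(\alpha),\tag{9}$$
*where*
$$
\begin{aligned}
\mathcal R(\alpha)={}&\int\big[\mathbb H(\Lambda,m,a)-\mathbb H(\Lambda,\hat m,a)-\langle\hat{\mathbb H}_m,m-\hat m\rangle\big]d\nu\\
&+E\big[\Psi(x_T,m_T)-\Psi(x_T,\hat m_T)-\langle\hat\Psi_m,m_T-\hat m_T\rangle\big]\\
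&+\phi(y_0)-\phi(\hat y_0)-\phi_y(\hat y_0)\cdot(y_0-\hat y_0).
\end{aligned}
$$
*If $\alpha_n\to\hat\alpha$ and $\|S^n\|_2\to0$, then*
$$J(\alpha_n)-J(\hat\alpha)=W(S^n,\alpha_n)+o(1)\big(\varrho(\alpha_n)+\|\Lambda^n-\hat\Lambda-S^n\|_2\big).\tag{10}$$

*Proof.* Let $\delta$ denote the difference between the values along $\alpha$ and along $\hat\alpha$. Itô's product formula gives
$$
\begin{aligned}
E[p_T\cdot\delta x_T+q_T\cdot\delta h]-q_0\cdot\delta y_0={}&\int\big[p\cdot\delta\mathsf b+\theta\cdot\delta\sigma+\vartheta\cdot\delta\mathsf c-q\cdot\delta g-\hat{\mathbb H}^*_\Lambda\cdot\delta\Lambda\big]d\nu\\
&+E\sum_t(p_t\cdot\delta G+q_t\cdot\delta H).
\end{aligned}
$$
The values $p_t,q_t$ in the sum include the covariation at impulses that fall on Poisson times. The local martingales have integrable suprema, because all factors are square integrable. Inserting this identity in $\delta J$, we get
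$$\delta J=\int[\delta\mathbb H-\hat{\mathbb H}^*_\Lambda\cdot\delta\Lambda]\,d\nu+E[\delta\Psi-p_T\cdot\delta x_T]+\delta\phi+q_0\cdot\delta y_0+E\sum_t\delta\mathcal I_t .$$
By Fubini's theorem, $\int\delta\bar{\mathbb H}\,d\nu=\int\langle\hat{\mathbb H}_m,m-\hat m\rangle\,d\nu$, and similarly for $\bar\Psi$. This proves (9).

For (10), put $\delta^n=\Lambda^n-\hat\Lambda$ and consider, for $r\in[0,1]$,
$$\big|\mathbb H^*_\Lambda\big(\hat\Lambda+(1-r)S^n+r\delta^n,a_n\big)-\hat{\mathbb H}^*_\Lambda\big|,\qquad \big|\mathbb H_m\big(\Lambda^n,(1-r)\hat m+rm^n,a_n\big)-\hat{\mathbb H}_m\big|.$$
Both tend to zero in $dr\otimes\nu$-measure, by continuity and because $\nu(a_n\ne\hat a)\to0$. Their squares are uniformly integrable by (8), so they tend to zero in $L^2$. By the Cauchy–Schwarz inequality,
$$\int|w(\delta^n,a_n)-w(S^n,a_n)|\,d\nu=o(1)\|\delta^n-S^n\|_2,$$
and the first line of $\mathcal R(\alpha_n)$ is $o(1)\varrho(\alpha_n)$. The terms containing $\Psi^*$, $\Psi$ and $\phi$ are treated in the same way. ∎

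We call $\hat\alpha$ *stationary* if $J(\alpha_n)-J(\hat\alpha)\ge-o(1)\varrho(\alpha_n)$ whenever $\alpha_n\to\hat\alpha$. Every optimal control is stationary.

**Lemma 7.** *Let $\hat\alpha$ be stationary and $\beta\in\mathbb R$. If a test family satisfies $\limsup_jW(S^j,\alpha_j)\le\pi\beta$ for all $\pi$, then $\beta\ge0$.*

*Proof.* For $\pi=1/n$, choose $j$ so large that the quantities in (3) and Lemma 3 are at most $2C\pi$ and $W(S^j,\alpha_j)\le\pi(\beta+1/n)$. The chosen controls converge to $\hat\alpha$. Stationarity and (10) give $-o(\pi)\le\pi\beta+o(\pi)$. ∎

For a deviation with branch $D$ define
$$V=E\Big[\int_\rho^T\!\!\int_{\mathcal E}w(D,a)\,\lambda(de)\,dt+w_T(D^x_T)\,\Big|\,\mathcal F_\rho\Big],$$
$$\Pi_\rho(\Delta,a)=\begin{cases}\kappa|\Delta|^2,&\rho\notin\mathsf J,\\ w\big((0,0,0,\Delta),a\big)(\rho,e_\rho),&\rho\in\mathsf J.\end{cases}$$

**Proposition 1.** *If $\hat\alpha$ is stationary, then every deviation satisfies*
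$$E\Big[\sum_{t\ge\rho}\big(\mathcal I_t(\eta_t)-\mathcal I_t(\hat\eta_t)\big)\,\Big|\,\mathcal F_\rho\Big]+V+\Pi_\rho(\Delta,a)\ge0\quad\text{a.s.}\tag{11}$$

*Proof.* Let $\mathcal W$ be the sum of the first two terms. For $A\in\mathcal F_\rho$, replace $\alpha$ by $\alpha^A$ and set $\rho=\infty$ off $A$. This multiplies the left side of (11) by $1_A$. It therefore suffices to prove $E[\mathcal W+\Pi_\rho]\ge0$ in the situations of Lemmas 4 and 5.

In the situation of Lemma 5, (6) gives
$$W(S^j,\alpha_j)=E[1_{A_j}\mathcal W]+\int_{R_j}w\big((0,0,0,\check\Delta),a\big)d\nu=E[1_{A_j}(\mathcal W+\Pi_\rho)]\to\pi E[\mathcal W+\Pi_\rho].$$

In the situation of Lemma 4,
$$W(S^j,\alpha_j)=E[1_{A_j}\mathcal W]+\int_{\{s_j<t\le\bar\rho\}}w\big((0,Y^j,Z^j,0),\hat a\big)\,d\nu.$$
Apart from the increment of $\mathsf l$, the integrand is bounded by $|Y^j|+|Z^j|$ times a fixed function in $L^2(\nu)$. By (2) and Young's inequality, for each $\varepsilon>0$ the whole integrand is at most
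$$\frac{\kappa+\varepsilon}{\lambda(\mathcal E)}|Z^j|^2+C_\varepsilon|Y^j|^2+F_\varepsilon,$$
with $F_\varepsilon\in L^1(\nu)$ independent of $j$. The domain of integration has $\nu$-measure tending to zero. Using (4) and letting $\varepsilon\to0$, we obtain
$$\limsup_jW(S^j,\alpha_j)\le\pi E[\mathcal W+\kappa|\Delta|^2].$$
In both cases Lemma 7 completes the proof. ∎

For changes made at a single time we use the following notation. Given $\zeta\in L^2(\mathcal F_\rho)$, let $\hat\Lambda+D$ solve the frozen system on $[\rho,T]$ under $\hat\alpha$ itself, from $\hat x_\rho+\zeta$. Write $Y_\rho(\zeta)=D^y_\rho$, and let $V_\rho(\zeta)$ be the corresponding $V$, with $a=\hat a$. Computing them involves no optimization and no mean-field coupling.

Under (H3) we also use the adjoint processes of Hu [3] and Peng [2], in the following form. Let
$$\mathsf b_1=\int_{\mathcal E}\hat{\mathsf b}_x\lambda(de),\qquad \sigma^i_1=\int_{\mathcal E}\hat\sigma^i_x\lambda(de),\qquad \mathsf c_1=\hat{\mathsf c}_x,$$
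where $\sigma^i$ is the $i$-th column of $\sigma$. Let $(\Gamma,\Theta,\Upsilon)$ solve the linear BSDE
$$d\Gamma=-\Big\{\Gamma\mathsf b_1+\sum_i\Theta^i\sigma^i_1+\int_{\mathcal E}(\Upsilon\mathsf c_1+\hat g_\Lambda L)\lambda(de)\Big\}dt+\sum_i\Theta^idB^i+\int_{\mathcal E}\Upsilon\,\tilde N(dt,de),\qquad\Gamma_T=\hat h_x,$$
where
$$L\xi=\Big(\xi,\ \Gamma_-\xi,\ \big((\Gamma_-\sigma^i_1+\Theta^i)\xi\big)_{i\le d},\ (\Gamma_-\mathsf c_1+\Upsilon+\Upsilon\mathsf c_1)\xi\Big).$$
Let $\Phi_{s,t}$ be the fundamental matrix of the linear SDE with coefficients $\mathsf b_1,\sigma_1^i,\mathsf c_1$, and put
$$P_s=E\Big[\Phi_{s,T}^\top\Psi^*_{xx}(\hat x_T)\Phi_{s,T}+\int_s^T\!\!\int_{\mathcal E}\Phi_{s,t}^\top L^\top\hat{\mathbb H}^*_{\Lambda\Lambda}L\,\Phi_{s,t}\,\lambda(de)\,dt\,\Big|\,\mathcal F_s\Big].$$

We can now state the main result.

**Theorem 1.** *Assume (H1) and (H2), and let $\hat\alpha$ be optimal. Then (11) holds for every deviation, and the following conditions hold.*

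*(i) Impulse part. Let $\rho$ be any stopping time in $(0,T]\cup\{\infty\}$. Let $\xi\in K\cup\{\partial\}$ be $\mathcal F_\rho$-measurable, and suppose that replacing $\hat\eta_\rho$ by $\xi$ is admissible. Then a.s.*
$$\mathcal I_\rho(\xi)+V_\rho(\delta G_\rho)+\Pi_\rho\big(Y_\rho(\delta G_\rho)-\delta H_\rho,\ \hat a\big)\ \ge\ \mathcal I_\rho(\hat\eta_\rho).\tag{12}$$

*(ii) Timing part. Suppose that it is admissible to cancel an impulse of $\hat\eta$ at a stopping time $\tau$, and to make instead an impulse $\xi$ at a stopping time $\tau'$ at which $\hat\eta$ does not act. Let $\rho=\tau\wedge\tau'$, and let $V,\Delta$ belong to this deviation. Then a.s.*
$$E\big[\mathcal I_{\tau'}(\xi)-\mathcal I_\tau(\hat\eta_\tau)\,\big|\,\mathcal F_\rho\big]+V+\Pi_\rho(\Delta,\hat a)\ge0.\tag{13}$$

*(iii) Jump part. For $v\in U$ and $n\ge1$, let $\zeta$ be the value of $(\gamma+c)(\hat\Lambda,\hat m,v)-\hat{\mathsf c}$ at $(T_n,e_{T_n})$. Then a.s. on $\{T_n\le T\}$,*
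$$\Pi_{T_n}\big(Y_{T_n}(\zeta),(\hat u^\nu,v)\big)+V_{T_n}(\zeta)\ge0.\tag{14}$$

*(iv) Continuous part. For $v\in U$ we have $\mathcal H(\hat\Lambda,\hat m,v)\ge\hat{\mathcal H}$, $\nu$-a.e. on the set where $\lambda(\{e\})=0$. If (H3) also holds, then for arbitrary $\lambda$ and every regular control $v$, for a.e. $t$, a.s.,*
$$\int_{\mathcal E}w\big((0,0,\Gamma_{t-}\varsigma_t,0),(v^\nu,\hat u^\mu)\big)\lambda(de)+\tfrac12\operatorname{tr}(\varsigma_t^\top P_t\varsigma_t)\ge0,\tag{15}$$
*where $\varsigma_t=\int_{\mathcal E}[\sigma(\hat\Lambda,\hat m,v^\nu)-\hat\sigma]\lambda(de)$.*

*Proof.* Proposition 1 gives (11). Parts (i) and (ii) are (11) for the deviations described. Part (iii) is (11) for the deviation that replaces $\hat u$ by $v$ at the single time $T_n$.

For the first claim in (iv), let $\mathcal E_0=\{e:\lambda(\{e\})=0\}$, and suppose $\lambda(\mathcal E_0)>0$. Modulo null sets, $(\mathcal E_0,\lambda)$ is isomorphic to an interval. So there are sets $\mathcal E_j\subset\mathcal E_0$ with $1_{\mathcal E_j}\to\pi1_{\mathcal E_0}$ weakly-$*$. Given a predictable set $Q$, replace $\hat u^\nu$ by $v$ on $Q\cap\{e\in\mathcal E_j\}$, and take $S^j=0$.

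The errors are Lebesgue and Brownian integrals of
$$\int_{\mathcal E_j}1_Q\,[F(\hat\Lambda,\hat m,v)-\hat F]\,\lambda(de),\qquad F=b,\sigma,g.$$
These integrands converge in $L^2(\mathbb P\otimes dt)$ to $\pi$ times fixed processes, so we have a test family. Moreover
$$W(0,\alpha_j)\to\pi\int_{Q\cap\{e\in\mathcal E_0\}}[\mathcal H(\hat\Lambda,\hat m,v)-\hat{\mathcal H}]\,d\nu .$$
By Lemma 7 this integral is nonnegative for every $Q$. Inequality (15) is proved in Appendix B. ∎

**Remark 1.** Suppose that $g,l,f$ do not depend on $k$, as in [1]. Then
$$\Pi_\rho(\Delta,\hat a)=\kappa|\Delta|^21_{\{\rho\notin\mathsf J\}},$$
and (14) reads $\widetilde{\mathcal H}(v)+V_{T_n}(\zeta)\ge\widetilde{\mathcal H}(\hat u)$. When the times are free, (12) also tests the insertion of an impulse ($\hat\eta_\rho=\partial$) and its removal ($\xi=\partial$).

For additive noise, the timing part yields a one-sided stochastic version of the classical Hamiltonian jump condition [14].

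**Corollary 1.** *Let $\hat\alpha$ be optimal, with no constraint $\mathcal K$. Suppose that $G,H,\psi$ depend only on $\xi$, and that $\sigma$ and $\gamma+c$ do not depend on $x$. Let $\tau$ be a stopping time such that $\hat\eta_\tau\ne\partial$ and $\tau\le T'$ on $\{\tau<\infty\}$, for a constant $T'<T$. Put $\Sigma=(G,H,0,0)(\hat\eta_\tau)$. Then*
$$\liminf_{\epsilon\downarrow0}\frac1\epsilon E\Big[\int_\tau^{\tau+\epsilon}\!\!\int_{\mathcal E}\big(\mathbb H^*(\hat\Lambda-\Sigma,\hat a)-\hat{\mathbb H}^*\big)\lambda(de)\,dt;\ \tau<\infty\Big]\ge0 .$$

*Proof.* For all but countably many small $\epsilon$, a.s. $\hat\eta$ does not act at $\tau+\epsilon$. By continuity in $\epsilon$ it suffices to consider these values. Postpone the impulse to $\tau+\epsilon$, and let $S=-\Sigma1_{[\tau,\tau+\epsilon)}$.

On $[\tau,T]$, $\hat\Lambda+S$ solves the frozen system with an error bounded by $C\epsilon|\Sigma|$. Hence $\|D-S\|_2=O(\epsilon)$, and $\Delta=O(\epsilon)$ in $L^2$. Since $S\to0$ in $L^2(\nu)$ and $S^x_T=0$, the Cauchy–Schwarz argument in Lemma 6 gives
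$$EV=\int w(S,\hat a)\,d\nu+o(\epsilon).$$
With (6), the same argument gives $E|\Pi_\tau|=o(\epsilon)$. By (7), the expected first term of (13) equals $\int\hat{\mathbb H}^*_\Lambda\cdot S\,d\nu$. This cancels the linear term of $w$, and the claim follows. ∎

We turn to the converse. For admissible $\alpha$, let $\hat\Lambda+D^\alpha$ be the solution of the frozen system on $[0,T]$.

**Theorem 2.** *Under (H1) and (H2), the following are equivalent for an admissible $\hat\alpha$.*

- *(a) $\hat\alpha$ is stationary.*
- *(b) Inequality (11) holds for every deviation.*
- *(c) $W(D^\alpha,\alpha)+\kappa|D_0^{\alpha,y}|^2\ge0$ for every admissible $\alpha$.*

*Suppose in addition that (1) does not depend on the law and that $\phi-\kappa|\cdot|^2$ is convex. Suppose also that each of $l,f,\varphi$ is the sum of a term free of $m$ and a term free of the state and control that is convex under mixtures of $m$. Then (a)–(c) are equivalent to the optimality of $\hat\alpha$.*

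*Proof.* (a)⇒(b) is Proposition 1.

(b)⇒(c). For $0<s<T$, let $A_s\in\mathcal F_s$ be the event that neither $\eta$ nor $\hat\eta$ acts before $s$. Then $\mathbb P(A_s)\to1$ as $s\downarrow0$. Let $\alpha_s$ use $\hat u$ before $s$ and $u$ from $s$ on. Let it use $\eta$ on $A_s$ and $\hat\eta$ off $A_s$.

The pair $(s,\alpha_s)$ is a deviation. Its branch is $D^{\alpha_s}$ on $[s,T]$, and $\Delta=D^{\alpha_s,y}_{s-}$. By dominated convergence, $\hat\Lambda+D^\alpha$ solves the frozen system under $\alpha_s$ with an error tending to zero. So $\|D^{\alpha_s}-D^\alpha\|_2\to0$, and right-continuity gives $\Delta\to D_0^{\alpha,y}$ in $L^2$. Take expectations in (11) and let $s\downarrow0$, using (8).

(c)⇒(a). Let $\alpha_n\to\hat\alpha$. The state $\Lambda^n$ solves the frozen system with an error of norm at most $C\varrho(\alpha_n)$. Hence $\|\Lambda^n-\hat\Lambda-D^{\alpha_n}\|_2\le C\varrho(\alpha_n)\to0$, and $|D_0^{\alpha_n,y}|\le C\varrho(\alpha_n)$. By (10) and (c),
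$$J(\alpha_n)-J(\hat\alpha)\ge-C\varrho(\alpha_n)^2-o(1)\varrho(\alpha_n).$$

Under the additional assumptions, $D^\alpha=\Lambda-\hat\Lambda$ and $\mathcal R(\alpha)\ge\kappa|y_0-\hat y_0|^2$. Optimality then follows from (9) and (c). ∎

For forward systems without impulses, (c) corresponds to the best-response property in [16].

**Corollary 2** (the inequalities of [1]). *Let $U,K$ be convex subsets of Euclidean spaces. Let the impulse times $0<\tau_1<\tau_2<\cdots$ be prescribed, with $\mathcal K(\omega)$ convex. Let $G=G_t\xi$ and $H=H_t\xi$ with $G_t,H_t$ bounded, and let admissible sizes satisfy $\sum_i|\eta_{\tau_i}|\in L^2$. Suppose that the continuous differentiability and the derivative bounds in (H1), (H2) hold jointly with $u$, and that $\psi$ is $C^1$ in $\xi$ with $|\psi_\xi|\le C(1+|\xi|)$. Then an optimal control satisfies, for all $v\in U$ and all admissible $\eta$,*
$$\mathcal H_u(\hat\Lambda,\hat m,\hat u)\cdot(v-\hat u)\ge0\ \ \nu\text{-a.e.},\qquad \widetilde{\mathcal H}_u(\hat\Lambda,\hat m,\hat u)\cdot(v-\hat u)\ge0\ \ \mu\text{-a.e.},$$
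$$E\sum_{\tau_i\le T}\nabla\mathcal I_{\tau_i}(\hat\eta_{\tau_i})\cdot(\eta_{\tau_i}-\hat\eta_{\tau_i})\ge0 .$$

*Proof.* Apply (c) to $\alpha_\epsilon=\hat\alpha+\epsilon(\alpha-\hat\alpha)$. By Lemma 2, $\|D^{\alpha_\epsilon}\|_2=O(\epsilon)$. The Cauchy–Schwarz argument in Lemma 6, now with continuity in $u$, gives $W(D^{\alpha_\epsilon},\alpha_\epsilon)=W(0,\alpha_\epsilon)+o(\epsilon)$. So the right derivative of $W(0,\alpha_\epsilon)$ at $\epsilon=0$ is nonnegative. By Lemma 1 we may vary $u^\nu$, $u^\mu$ and $\eta$ separately, the first two on arbitrary predictable sets. ∎

## 6. Application in LQ case

In both examples the states are scalar, $\lambda(\mathcal E)=1$, $K=\mathbb R$, and there is no regular control.

**Example 1 (free times and a fixed cost).** Let $\beta\in\mathbb R$, $c_0>0$, $G(t,\xi)=\xi$, and
$$dx_t=dB_t+\tilde N(dt,\mathcal E)+dG^\eta_t,\qquad J=\tfrac12E\int_0^T\big(x_t^2+\beta(Ex_t)^2\big)dt+c_0\,E\#\{t:\eta_t\ne\partial\}.$$
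Let $\hat\eta$ be optimal and $\bar x_t=E\hat x_t$. Then
$$p_t=E\Big[\int_t^T(\hat x_s+\beta\bar x_s)\,ds\,\Big|\,\mathcal F_t\Big],\qquad V_\rho(\zeta)=\tfrac12(T-\rho)\zeta^2,\qquad \Pi=0.$$
Resizing and removing an impulse in (12) give, at each impulse time $\tau$,
$$p_\tau=0,\qquad (T-\tau)\hat\eta_\tau^2\ge2c_0 .$$
Inserting an impulse gives $c_0+p_t\xi+\frac12(T-t)\xi^2\ge0$ for all $\xi$. Hence, by right-continuity,
$$|p_t|\le\sqrt{2c_0(T-t)}\quad\text{for all }t,\ \text{a.s.}$$
Corollary 1, applied on events in $\mathcal F_\tau$, gives
$$|\hat x_\tau+\beta\bar x_\tau|\le|\hat x_\tau-\hat\eta_\tau+\beta\bar x_\tau|.$$
Convex variation of the sizes, with the optimal times held fixed, yields only the first of these four conditions. For $\beta\ge0$, Theorem 2 shows that the full condition (11) is also sufficient.

**Example 2 (sharpness).** Let $T=1$, $x_0=0$, $G=\xi$, $H=-\xi$, and $b=\sigma=\gamma=c=g=h=f=0$. For a given $\kappa>0$ take
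$$l=\kappa(y^2+|z|^2),\qquad \phi=\kappa y^2.$$
This $\kappa$ is the constant defined by (2). Let $\varphi(x)$ and $\psi(\xi)$ be smooth, vanish at $0$, and have derivatives of linear growth. There is one impulse, at a prescribed time $\tau$.

We test the impulse of size zero. For it,
$$\hat\Lambda=0,\quad q=0,\quad p=\varphi'(0),\quad V_\tau(\xi)=\varphi(\xi)-\varphi'(0)\xi,\quad \Delta=\xi.$$

*(a) Let $\tau=1$ on $\{T_1>1\}$, and $\tau=\infty$ otherwise.* Condition (12) reads
$$\varphi(\xi)+\psi(\xi)+\kappa\xi^2\ge0\quad\text{for all }\xi.\tag{16}$$
For any control put $X=\eta_\tau1_{\{\tau=1\}}$. For $t<1$ we have $y_t=E[X|\mathcal F_t]$, which vanishes from $T_1$ on. Thus $k_t=-y_{t-}$, first $\mu$-a.e. and hence $\nu$-a.e. The Itô isometry gives $EX^2=y_0^2+E\int_0^1(|z|^2+y^2)\,dt$. Therefore
$$J=E\big[\varphi(X)+\psi(X)+\kappa X^2\big].$$
So the zero impulse is optimal if and only if (16) holds.

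*(b) Let $\tau=T_1$ on $\{T_1\le1\}$, and $\tau=\infty$ otherwise.* Now (12) reads $\varphi+\psi\ge0$. This condition is also sufficient, because the remaining costs are nonnegative.

Thus (12) is exact in both cases. In the LQ case $\varphi=0$, $\psi=-\kappa\xi^2$, the zero impulse is optimal in (a) and not in (b), although the conditions of [1] hold in both. Case (a) then shows that Theorem 1 fails if $\kappa$ is replaced by any smaller number.

Next take $\psi=-\varphi$, where $\varphi$ vanishes near $0$ and $\varphi(1)>\kappa$. The zero impulse is optimal, but (12) would fail if $V_\tau$ were dropped or replaced by any of its Taylor polynomials. The corresponding observation for controlled jumps was made in [11].

## 7. Conclusion

Under (H1) and (H2), the maximum principle for (1) requires neither convex domains nor prescribed impulse times. The single inequality (11) governs the size, insertion, removal and timing of impulses, as well as the control at the Poisson times, and it characterizes stationarity. The backward equation contributes the term $\Pi$. Its form depends on whether the intervention falls on a Poisson time, and its constant $\kappa$ is sharp. Fully coupled systems, infinite jump activity and state-dependent impulses are not treated here.

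## Appendix A. Proof of Lemma 1

By the monotone class theorem it suffices to treat a bounded real $F$ that depends only on $(\omega,t)$. By Lebesgue's differentiation theorem we may take
$$F^\nu_t=\limsup_n\,n\int_{(t-1/n)^+}^tF_s\,ds.$$
Let $M^n_t=E[F_{T_n}1_{\{T_n\le T\}}|\mathcal F_t]$, and let $k^n$ be its $\tilde N$-integrand. The variable $F_{T_n}1_{\{T_n\le T\}}$ is $\mathcal F_{T_n}$-measurable. Hence $F_{T_n}=M^n_{T_n-}+k^n_{T_n}(e_{T_n})$ on $\{T_n\le T\}$. With $T_0=0$ we may therefore take
$$F^\mu(t,e)=\sum_n1_{(T_{n-1},T_n]}(t)\big(M^n_{t-}+k^n_t(e)\big).$$
A standard Borel range can be embedded in $[0,1]$, and each version redefined on the predictable null set where it leaves the image. Uniqueness holds because $\mu=\nu$ on predictable sets. Conversely, given a pair, put $F=F^\mu$ on $\{t\in\mathsf J\}$ and $F=F^\nu$ elsewhere. ∎

## Appendix B. Proof of (15)

**Step 1: bounds and localization.** The equations for $\Gamma$ and $\Phi$ are linear with bounded data. By the standard estimates [20], $\Gamma$ is bounded, and $\int|\Theta|^2dt$, $\iint|L|^2\lambda(de)dt$ and $\sup_t|\Phi_{s,t}|$ have moments of all orders.

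Let $q^*=1+\sup|q|\in L^2$. After enlarging $\varpi$, (H3) gives
$$|\mathbb H^*_{\Lambda\Lambda}[S,S']|\le\varpi|S^x||S'^x|+Cq^*|S||S'|,\qquad|\Psi^*_{xx}|\le Cq^*.\tag{17}$$
Consequently $\int|\mathbb H^*_{\Lambda\Lambda}[S,S']|\,d\nu\le C\|S\|_4\|S'\|_4$. Moreover, $P_s$ and
$$\mathcal M=\int_0^T\!\!\int_{\mathcal E}(\varpi+q^*|L|^2)\,\lambda(de)\,dt$$
belong to $L^{3/2}$.

Let $Q$ be the predictable set of $(\omega,t)$ on which
$$\int_{\mathcal E}(\chi+\varpi+|\hat\Lambda|+|\hat m|+|\hat a|+|v^\nu|)^2\lambda(de)\le M.$$
These sets exhaust $\Omega\times(0,T]$ up to a null set as $M\to\infty$. We may therefore assume $v^\nu=\hat u^\nu$ off $Q$. Then $\varsigma$ and the first term $F_t$ of (15) are bounded and vanish off $Q$.

Let $s\in(0,T)$ be a Lebesgue point of the map $t\mapsto(F_t,\varsigma_t\varsigma_t^\top)\in L^3(\Omega)$. Fix $0<s'<s$ and $A\in\mathcal F_{s'}$. For $\epsilon<s-s'$ put $I=Q\cap(A\times(s-\epsilon,s])$. Replace $\hat u^\nu$ by $v^\nu$ on $I$, and keep $\hat u^\mu$ and $\hat\eta$. This is the spike variation of [5]. It is a deviation at $\rho=s-\epsilon$, and we let $D$ be its branch.

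**Step 2: expansion of the branch.** Let $X_0=0$ and
$$dX=\mathsf b_1X\,dt+\sum_i(\sigma_1^iX+\varsigma^i1_I)\,dB^i+\int_{\mathcal E}\mathsf c_1X_-\,\tilde N(dt,de).$$
Then $\sup|X|=O(\sqrt\epsilon)$ in every $L^r$, $r<\infty$. Put $\iota=(0,0,\Gamma_-\varsigma1_I,0)$ and $S=LX+\iota$, so that $S^x=X$ and $S^y=\Gamma X$. Itô's formula gives
$$dS^y=\Big(-\int_{\mathcal E}\hat g_\Lambda LX\,\lambda(de)+1_I\sum_i\Theta^i\varsigma^i\Big)dt+S^z\,dB+\int_{\mathcal E}S^k\,\tilde N(dt,de).$$
Hence $\hat\Lambda+S$ solves the frozen system on $[\rho,T]$ with the following errors.

- The drift, Brownian and jump integrands of $r^1$ are bounded by $C(|X|^2+1_I)$, $C(|X|^2+1_I|X|)$ and $C|X_-|^2$, respectively.
- The derivative of $r^2$ is bounded by $C\int|LX|^2\lambda(de)+C1_I(1+|\Theta|)$.
- The terminal error satisfies $|r^3|\le C|X_T|^2$.

The term with $\Theta$ contributes at most $C(\epsilon\int_{s-\epsilon}^s|\Theta|^2dt)^{1/2}$, which is $o(\sqrt\epsilon)$ in $L^4$. All other terms are $O(\epsilon)$ in $L^4$, by the Burkholder–Davis–Gundy and Kunita inequalities. Lemma 2 gives
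$$\|D-LX-\iota\|_4=o(\sqrt\epsilon),\qquad\|D\|_4=O(\sqrt\epsilon),\qquad E|\Delta|^2=o(\epsilon).\tag{18}$$

**Step 3: the excess on $I$.** We have
$$\int_I|LX|^2d\nu\le E\Big[\sup|X|^2\int_{s-\epsilon}^s\!\int_{\mathcal E}|L|^2\lambda(de)\,dt\Big]=o(\epsilon).$$
So $\int_I|D-\iota|^2d\nu=o(\epsilon)$ by (18). By (8) and the definition of $Q$, $|w(D,a)-w(\iota,a)|$ is at most $|D-\iota|$ times a function whose $L^2(\nu)$ norm on $I$ is $O(\sqrt\epsilon)$. Therefore
$$\int_Iw(D,a)\,d\nu=E\Big[1_A\int_{s-\epsilon}^sF_t\,dt\Big]+o(\epsilon).$$

**Step 4: the excess off $I$.** Here $a=\hat a$ and $\iota=0$, and
$$w(D,\hat a)=\int_0^1(1-r)\,\mathbb H^*_{\Lambda\Lambda}(\hat\Lambda+rD,\hat a)[D,D]\,dr.$$
By (17) and (18), replacing $[D,D]$ by $[LX,LX]$ changes the $\nu$-integral by $o(\epsilon)$. Replacing next the Hessian by its value at $\hat\Lambda$ changes it by at most $E[\sup|X|^2\mathcal M_\epsilon]$, where
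$$\mathcal M_\epsilon=\int_0^1\!\!\int_0^T\!\!\int_{\mathcal E}\big|L^\top\big(\mathbb H^*_{\Lambda\Lambda}(\hat\Lambda+rD,\hat a)-\hat{\mathbb H}^*_{\Lambda\Lambda}\big)L\big|\,\lambda(de)\,dt\,dr\le C\mathcal M.$$
The integrand tends to zero in measure. By dominated convergence $\mathcal M_\epsilon\to0$ in $L^1$, and then in $L^{3/2}$. Hölder's inequality shows that this change is also $o(\epsilon)$. The same Hölder bound shows that the times in $(s-\epsilon,s]$ contribute $o(\epsilon)$. The term $w_T$ is expanded in the same way.

Since $X_t=\Phi_{s,t}X_s$ for $t\ge s$, we obtain
$$\int_{I^c}w(D,\hat a)\,d\nu+Ew_T(D^x_T)=\tfrac12E[X_s^\top P_sX_s]+o(\epsilon).$$

**Step 5: conclusion.** In $L^6$ we have $X_s=1_A\int_{s-\epsilon}^s\varsigma\,dB+o(\sqrt\epsilon)$. By fact 2, $E[P_s|\mathcal F_{s-\epsilon}]\to P_s$ in $L^{3/2}$. We may thus replace $P_s$ by this conditional expectation, apply the Itô isometry, and restore $P_s$, each time at a cost $o(\epsilon)$. Taking expectations in (11) gives
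$$0\le E\Big[1_A\int_{s-\epsilon}^s\Big(F_t+\tfrac12\operatorname{tr}(\varsigma_t^\top P_s\varsigma_t)\Big)dt\Big]+o(\epsilon).$$
Divide by $\epsilon$ and let $\epsilon\downarrow0$. Then $E[1_A(F_s+\frac12\operatorname{tr}(\varsigma_s^\top P_s\varsigma_s))]\ge0$ for all $A$ in the algebra $\bigcup_{s'<s}\mathcal F_{s'}$. This algebra generates $\mathcal F_s$, so (15) follows. ∎

## References

1. T. Chen, K. Du, Z. Huang, Z. Wu, A maximum principle for progressive optimal control of mean-field forward-backward stochastic system involving random jumps and impulse controls, arXiv:2305.17659.
2. S. Peng, A general stochastic maximum principle for optimal control problems, *SIAM J. Control Optim.* 28 (1990).
3. M. Hu, Stochastic global maximum principle for optimization with recursive utilities, *Probab. Uncertain. Quant. Risk* 2 (2017).
4. S. Tang, X. Li, Necessary conditions for optimal control of stochastic systems with random jumps, *SIAM J. Control Optim.* 32 (1994).
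5. Y. Song, S. Tang, Z. Wu, The maximum principle for progressive optimal stochastic control problems with random jumps, *SIAM J. Control Optim.* 58 (2020).
6. Y. Zheng, J. Shi, The global maximum principle for progressive optimal control of partially observed forward-backward stochastic systems with random jumps, arXiv:2108.10483.
7. B. Wang, Y. Si, J. Shi, A general maximum principle for progressive optimal control of fully coupled forward-backward stochastic systems with jumps, arXiv:2407.04201.
8. T. Chen, Z. Wu, A general maximum principle for partially observed mean-field stochastic system with random jumps in progressive structure, *Math. Control Relat. Fields* 13 (2023).
9. Y. Song, Z. Wu, The maximum principle for stochastic control problem with jumps in progressive structure, *J. Optim. Theory Appl.* 199 (2023).
10. T. Hao, Q. Meng, A global maximum principle for optimal control of general mean-field forward-backward stochastic systems with jumps, *ESAIM Control Optim. Calc. Var.* 26 (2020), 87.
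11. X. Ma, Q. Meng, S. Tang, New general maximum principles for optimal control of stochastic differential equations with random jumps: a random field approach, arXiv:2612.33013.
12. S. Peng, Maximum principle for stochastic optimal control with non convex control domain, *Lecture Notes in Control and Inform. Sci.* 144 (1990), 724–732.
13. Z. Wu, F. Zhang, Stochastic maximum principle for optimal control problems of forward-backward systems involving impulse controls, *IEEE Trans. Automat. Control* 56 (2011).
14. A. Blaquière, Impulsive optimal control with finite or infinite time horizon, *J. Optim. Theory Appl.* 46 (1985).
15. Y. Cao, J. Yong, Stochastic optimal impulse controls with changing running costs, arXiv:2511.06628.
16. F. Höfer, H. M. Soner, Optimal control and potential games in the mean field, arXiv:2408.00733.
17. X. Li, J. Yong, *Optimal Control Theory for Infinite Dimensional Systems*, Birkhäuser, 1995.
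18. O. Kallenberg, *Foundations of Modern Probability*, 2nd ed., Springer, 2002.
19. J. Li, Mean-field forward and backward SDEs with jumps and associated nonlocal quasi-linear integral-PDEs, *Stochastic Process. Appl.* 128 (2018).
20. T. Kruse, A. Popier, BSDEs with monotone generator driven by Brownian and Poisson noises in a general filtration, *Stochastics* 88 (2016).
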